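\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\allowdisplaybreaks

\begin{document}

\title{The price of monotone imputation:\\
sharp limits on implicit double robustness for estimating\\ the average treatment effect}
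\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Least-squares imputation on a $K$-dimensional sieve is doubly robust, although each regression is fitted within one treatment arm and no propensity score is estimated. Its imputations are not monotone: raising an observed outcome can lower an imputed one. We determine the cost of removing this feature. Assume bounded outcomes, unconfoundedness and overlap, and consider all learners, linear or not, that are fitted within an arm, reproduce constants, and are nondecreasing in the observed outcomes. For fixed $K\ge2$ and a least favorable sieve, their minimax root mean squared error over the doubly robust model has exact order $n^{-1/2}+n^{-2/(K-1)}$. The root-$n$ rate can thus be guaranteed if and only if $K\le5$. For hot decks, the linear members of the class, the constants do not depend on $K$, so uniform consistency can be guaranteed if and only if $K=o(\log n)$. The upper bound is attained by a new hot deck that needs no regularity of the sieve or of the covariate distribution. Over H\"older classes in $d$ covariates, monotone imputation can be uniformly efficient in mean square exactly when $d\le3$ and the two smoothness indices sum to more than $d/2$.
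\end{abstract}

\section{Introduction}

There are two long-standing ways to fill in a missing potential outcome. One fits a regression in the opposite treatment arm and reports its prediction. The other borrows the outcomes of similar units in that arm, as in matching and hot-deck imputation \citep{abadie2006,andridge2010}. The second way has a property that the first lacks. It is \emph{monotone}: if a donor had done better, no imputed outcome would be worse. Since it also reproduces constants, it never extrapolates beyond the observed outcomes.

Regression has a different advantage. Building on \citet{imbens2005}, \citet{robins2007} and \citet{wang2023}, \citet{han2026} explain why least-squares imputation on a sieve $\cV$ is implicitly doubly robust. Its population bias is bounded by a product of two approximation errors, and it vanishes if, in each arm, $\cV$ contains the outcome regression or the propensity odds. The learner achieves this without seeing the other arm, and without the bias correction that is usually added to matching \citep{abadie2011,lin2023,lin2022}. Han and Ding go on to suggest that other regression learners could be substituted for the sieve fit, and they ask how far the principle extends.

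It would be a real improvement to have both properties in one learner. This paper determines how far that is possible, for bounded outcomes under unconfoundedness and overlap. We show that
\begin{enumerate}
\item[(i)] with $d$ covariates having a bounded density, every monotone learner fitted within an arm has worst-case bias at least of order $n^{-2/d}$, even if the propensity odds are linear, and even if the outcome regression and the propensity odds are both quadratic;
\item[(ii)] for every sieve of dimension $K$ and every covariate distribution, an explicit hot deck obeys the product bound of Han and Ding, for bounded approximants, up to an additive term of order $n^{-1/2}+n^{-2/(K-1)}$;
\item[(iii)] over H\"older classes with indices $s_m$ and $s_\rho$, the optimal rate for monotone imputation is $n^{-1/2}+n^{-\min(s_m+s_\rho,2)/d}$, up to a logarithm when $s_m+s_\rho=2$.
\end{enumerate}
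The bounds in (i) and (ii) match. Monotonicity therefore brings a curse of dimensionality into a problem that least squares solves at the parametric rate. An intercept and five linear terms already rule out the root-$n$ rate. A hot deck cannot be uniformly consistent with order $\log n$ linear terms, whereas least squares, on the same distributions, needs only $K\log K=o(n)$.

\subsection{Other related work}

The closest results concern \emph{particular matching estimators}. \citet{abadie2006} found a bias of order $n^{-2/d}$ for nearest-neighbor matching under smoothness and support conditions. \citet{viel2025} proved that uncorrected matching can be efficient for $d\le3$. They assume twice differentiable regressions, Lipschitz covariate densities bounded away from zero, and a regular support. \citet{jin2026} found a boundary at $d=4$ for optimal matching without replacement, a procedure outside our class. \citet{newey2018} showed that cross-fitted cell means are efficient for regular designs when $s_m,s_\rho\le1$ and $s_m+s_\rho>d/2$. \citet{holzmann2024} restored the root-$n$ rate in higher dimensions with local polynomial fits, which are not monotone. Thus the exponent $2/d$ is familiar. What is new is that no monotone learner can improve it, and that it is attainable with an arbitrary covariate distribution and one entirely unrestricted nuisance function.

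A second literature concerns \emph{negative weights and extrapolation} \citep{robins2007,chattopadhyay2023,arbour2026}. It studies the total weight that a unit receives in the final estimate. We study the weights behind each imputed value. Some of these may have to be negative even when every total weight is positive.

Finally, we borrow several \emph{mathematical ideas}. Testing a positive linear operator on $1$, $x$ and $x^2$ is due to \citet{korovkin1960}, and our lower bound for hot decks is an integrated form of his argument. Analogous barriers for monotone difference schemes are due to \citet{godunov1959} and \citet{harten1976}. For nonlinear learners we use a divergence identity on a space of regression functions. The upper bound uses the change of variables of \citet{minty1962}, in a packing argument similar to that of \citet{dudley1974}, together with the ellipsoid of \citet{milman1986}. Treating the prediction point as one more sample point is familiar from \citet{forster2002}. Our use of subsample averaging was suggested by the stability theorem of \citet{soloff2024}.

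\subsection{Paper organization}

Section~\ref{sec:setup} defines the model and the learners. Section~\ref{sec:main} gives the lower bound, the hot deck that attains it, and the consequences for double robustness and efficiency. Section~\ref{sec:disc} discusses their scope. All proofs are in Section~\ref{sec:proofs}.

\section{Setup and monotone imputation}\label{sec:setup}

\subsection{Causal setup}

We use the notation of \citet{han2026}. Fix $c_e\in(0,1/3]$, and let $\cX$ be a Borel subset of a Euclidean space.

\begin{assumption}\label{ass:main}
The vectors $(X_i,W_i,Y_i(0),Y_i(1))$, $i=1,\ldots,n$, are independent and identically distributed in $\cX\times\{0,1\}\times[0,1]^2$. Given $X$, the treatment $W$ is independent of $(Y(0),Y(1))$. The propensity score $e(x):=\P(W=1\mid X=x)$ lies in $[c_e,1-c_e]$.
\end{assumption}

Let $\cP$ be the set of such laws. We observe $X_i$, $W_i$ and $Y_i:=Y_i(W_i)$, and estimate $\tau:=\E\{Y(1)-Y(0)\}$. Put $\pi_1:=e$ and $\pi_0:=1-e$. For $\omega\in\{0,1\}$, let $\delta_\omega$ be the indicator of $W=\omega$, let $G_\omega$ be the law of $X$ given $W=\omega$, and define
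\[
m_\omega(x):=\E\{Y(\omega)\mid X=x\},\qquad
\rho_\omega:=\frac{1-\pi_\omega}{\pi_\omega},\qquad
g_\omega:=m_\omega(X)+\frac{\delta_\omega\{Y-m_\omega(X)\}}{\pi_\omega(X)}.
\]
The efficient influence function is $\psi:=g_1-g_0-\tau$ \citep{hahn1998}.

A \emph{sieve} is a finite-dimensional linear space $\cV$ of Borel functions on $\cX$ that contains the constants. Its \emph{doubly robust model} is
\[
\cP_{\rm dr}(\cV):=\{\P\in\cP:\ \text{for each }\omega,\ m_\omega\in\cV\text{ or }\rho_\omega\in\cV\},
\]
with membership understood up to null sets. We write $\PP_n$ for the sample average, $Gf$ for $\int f\,dG$, $\|\cdot\|$ for the Euclidean norm, and $\|T\|_2:=(\E T^2)^{1/2}$ for a random variable $T$.

\subsection{Monotone learners}

A \emph{learner} is a sequence of real Borel functions $A_N(x;x_1,\ldots,x_N;y_1,\ldots,y_N)$, $N\ge1$, with the convention $A_0:=0$. It may depend on $n$, on the sieve, and on any other nonrandom input. Let $\widehat m_\omega(x)$ be its value on the units of arm $\omega$, listed in order of their indices. The two arms may use different learners. The imputation estimator is
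\begin{equation}\label{eq:est}
\widehat\tau:=\widehat\mu_1-\widehat\mu_0,\qquad
\widehat\mu_\omega:=\PP_n\{\delta_\omega Y+(1-\delta_\omega)\widehat m_\omega(X)\}.
\end{equation}
Least squares on $\cV$ gives the estimator of \citet{han2026}.

\begin{definition}
A learner is \emph{monotone} if $A_N$ is nondecreasing in each $y_i$ and equals $y$ whenever $y_1=\cdots=y_N=y$. It is \emph{linear} if $A_N=\sum_iw_iy_i$, where the weights $w_i=w_i(x;x_1,\ldots,x_N)$ sum to one. A \emph{hot deck} is a linear learner with nonnegative weights.
\end{definition}

Hot decks include nearest-neighbor matching with replacement in a fixed metric, Nadaraya--Watson smoothing with a nonnegative kernel, and unit-by-unit synthetic controls built from covariates. They also include softmax attention and forests when the scores or splits use only the covariates of the donors and of the prediction point. Local medians are monotone and nonlinear. So, in general, are maxima and minima of hot decks, as in the min--max formula of isotonic regression. Our lower bounds cover randomized learners too, since averaging over the randomization preserves monotonicity and bias and does not increase mean squared error.

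\section{Main results}\label{sec:main}

\subsection{A lower bound for every monotone learner}\label{sec:lower}

Let $\cX=[-1,1]^d$, with coordinates $x^{(1)},\ldots,x^{(d)}$, and consider the sieves
\[
\mathcal L_d:=\operatorname{span}\{1,x^{(1)},\ldots,x^{(d)}\},\qquad
\mathcal Q_d:=\mathcal L_d+\operatorname{span}\{\|x\|^2\}.
\]
Fix any law $G$ whose density with respect to the uniform law on $\cX$ is at most $\bar g$. For $m:\cX\to[0,1]$ and $\rho:\cX\to[1/2,3/2]$ with $G\rho=1$, define $\P_{m,\rho}$ by
\[
\P(W=1)=\tfrac12,\quad G_1=G,\quad dG_0=\rho\,dG,\quad Y(0)=0,\quad Y(1)\mid X,W\sim\text{Bernoulli}\{m(X)\}.
\]
Then $e=1/(1+\rho)\in[2/5,2/3]$, $\rho_1=\rho$, $m_1=m$ and $m_0=0$. In particular, $\P_{m,\rho}\in\cP_{\rm dr}(\cV)$ whenever $\rho\in\cV$.

\begin{theorem}[Bias of monotone imputation]\label{thm:lower}
There are $c>0$ and $n_0$, depending only on $d$ and $\bar g$, with the following property. Let $n\ge n_0$, and use any monotone learners, which may depend on $G$. Then
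\[
\sup|\E\widehat\tau-\tau|\ge c\,n^{-2/d},
\]
where the supremum is over either of the following families:
\begin{enumerate}
\item[(i)] the laws $\P_{m,\rho}$ with $\rho\in\mathcal L_d$;
\item[(ii)] the laws $\P_{m,\rho}$ with $\rho\in\mathcal Q_d$, $m\in\mathcal Q_d$ and $1/4\le m\le3/4$.
\end{enumerate}
For hot decks, uniform $G$ and family (i), both $c$ and $n_0$ can be taken to be universal.
\end{theorem}

In family (ii) both working models for the treated arm are correct, the control outcome is zero, and the learner may know the covariate law of its arm. Least squares has no difficulty with either family. For fixed $d$ and $G$, it is a smooth function of finitely many bounded sample means near their expectations, and its population value is $\tau$ \citep[Corollary~3.1]{han2026}. Once truncated to $[-1,1]$, it therefore has root mean squared error $O(n^{-1/2})$ uniformly over the family.

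The idea of the proof is as follows. Add a small multiple of $\|\cdot-x\|^2$ to the regression function. Its value at $x$ does not change, but every donor is raised by at least that multiple of the squared distance from $x$ to the nearest donor. A monotone learner must follow the donors. Averaged over $x$, this says that a vector field of biases, defined on the space of quadratic functions, has divergence at least of order $n^{-2/d}$ on average over a box. The field cannot then be small on all faces of the box.

In high dimensions a small amount of negative weight does not help.

\begin{proposition}[Necessary extrapolation]\label{prop:extra}
Let $G$ be uniform and $n\ge2$. For linear learners that always satisfy $\sum_i|w_i|\le\Lambda$, the supremum over family (i) obeys
\[
\sup|\E\widehat\tau-\tau|\ge\frac1{72}\left\{\frac13-\Lambda\sqrt{\frac{2\log(2n)}{d}}\right\}-2^{-n}.
\]
\end{proposition}

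\begin{remark}\label{rem:ls}
With $K=d+1$, vanishing bias thus requires $\Lambda$ to be at least of order $\sqrt{K/\log n}$. For uniform $G$, the basis $V(x)=(1,\sqrt3x^\top)^\top$ has $\|V\|^2\le3K$, and its Gram matrix under any $\P_{m,\rho}$ has eigenvalues in $[3/4,5/4]$. So least squares is consistent on family (i) when $K\log K=o(n)$ \citep[Corollary~3.1]{han2026}. Its weights satisfy $\sum_i|w_i|\le(N\sum_iw_i^2)^{1/2}\le(3K/\widehat\lambda)^{1/2}$, where $\widehat\lambda$ is the smallest eigenvalue of the within-arm sample Gram matrix, and this is $O_\P(\sqrt K)$. Up to a factor $\sqrt{\log n}$, least squares extrapolates no more than is necessary.
\end{remark}

\subsection{A hot deck with implicit balance}\label{sec:deck}

Let $k$ be odd and $M:=k+1$. Let $\mathcal D_M$ be the set of symmetric matrices $\Pi=(\Pi_{ij})_{i,j=0}^k$ with nonnegative entries, unit row sums and zero diagonal. Row $i$ describes how unit $i$ would be imputed from the other $k$ units. For a sieve $\cV$ and points $x_0,\ldots,x_k$, define the imbalance
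\[
J(\Pi):=\frac1M\sum_{i=0}^k\sup\Big\{\Big|f(x_i)-\sum_j\Pi_{ij}f(x_j)\Big|:\ f\in\cV,\ \max_j|f(x_j)|\le1\Big\}.
\]
This is a continuous convex function of $\Pi$. Let $\Pi^*(x_0,\ldots,x_k)$ be its minimizer over $\mathcal D_M$ of least Frobenius norm. It is unique, and hence equivariant under permutations of the points. It is Borel, because the suprema may be restricted to rational coefficients in a basis of $\cV$.

Given $k$ donors $z_j=(x_j,y_j)$, we predict at $x_0$ by adding $x_0$ to the donors and reading off its row. We then average over subsets of the $N$ available donors:
\begin{equation}\label{eq:deck}
\phi(x_0;z_1,\ldots,z_k):=\sum_{j=1}^k\Pi^*_{0j}(x_0,\ldots,x_k)\,y_j,\qquad
\widehat m_\omega(x):=\binom Nk^{-1}\sum_{|B|=k}\phi(x;Z_B).
\end{equation}
Here $Z_B$ lists the pairs $(X_i,Y_i)$ in a subset $B$ of arm $\omega$. If $1\le N<k$, we use the arm mean. We call this learner the \emph{symmetric hot deck}.

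Small imbalance says that each unit's donors nearly reproduce its features, which protects against bias when $m_\omega\in\cV$. By symmetry, it also says that each unit's recipients nearly reproduce its features, which protects against bias when $\rho_\omega\in\cV$. The next result shows that small imbalance is always available.

\begin{proposition}[Balance for arbitrary points]\label{prop:balance}
There is a universal constant $C$ such that, for every sieve of dimension at most $K$, every even $M$ and all points $x_0,\ldots,x_k$,
\[
J(\Pi^*)\le C\,M^{-2/\max(K-1,3)}.
\]
\end{proposition}

For comparison, a nearest neighbor among $M$ well-spread points in $K-1$ dimensions is at distance of order $M^{-1/(K-1)}$. For $K\ge4$ the proposition squares this error, with no assumption on the points.

To pass from balance to risk, define the symmetric bilinear form
\begin{equation}\label{eq:form}
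\begin{split}
\cE(f,g)&:=\frac1M\sum_ig(x_i)\Big\{f(x_i)-\sum_j\Pi^*_{ij}f(x_j)\Big\}\\
&\phantom{:}=\frac1{2M}\sum_{i,j}\Pi^*_{ij}\{f(x_i)-f(x_j)\}\{g(x_i)-g(x_j)\}.
\end{split}
\end{equation}
Write $\cE_\omega$ for its value at $M$ independent draws from $G_\omega$, and put
\[
\gamma_\omega^2:=\E\{\cE_\omega(m_\omega,m_\omega)+\cE_\omega(\rho_\omega,\rho_\omega)\}.
\]

\begin{proposition}[Linearization]\label{prop:linear}
Suppose Assumption~\ref{ass:main} holds and $k\le c_en/6$. Then the symmetric hot deck satisfies
\[
\|\widehat\mu_\omega-\PP_ng_\omega\|_2\le C\left\{\|\cE_\omega(\rho_\omega,m_\omega)\|_2+\frac{\gamma_\omega}{\sqrt k}+\frac{\sqrt k}{n}\right\},
\]
where $C$ depends only on $c_e$. The same holds if $\Pi^*$ is replaced, in \eqref{eq:deck} and \eqref{eq:form}, by any permutation-equivariant Borel map from $\cX^M$ to $\mathcal D_M$.
\end{proposition}

No continuity of $\Pi^*$ in the data is needed. The averaging in \eqref{eq:deck} supplies the stability.

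\subsection{The exact limit of implicit double robustness}

For $L\ge1$, let $\Delta^L_{m,\omega}$ be the infimum of $[\E\{\delta_\omega(m_\omega-f)^2(X)\}]^{1/2}$ over $f\in\cV$ with $|f(X)|\le L$ almost surely. Define $\Delta^L_{\rho,\omega}$ in the same way from $\rho_\omega$. These are the approximation errors of \citet{han2026}, restricted to bounded approximants.

\begin{theorem}[Product bound for a hot deck]\label{thm:upper}
Suppose Assumption~\ref{ass:main} holds, $n\ge6/c_e$, and $\cV$ has dimension at most $K$, where $K\ge2$. Let $k$ be the largest odd integer not exceeding $c_en/6$. For every $L\ge1$, the symmetric hot deck satisfies
\[
\|\widehat\tau-\tau\|_2\le C\Big\{\Delta^L_{\rho,1}\Delta^L_{m,1}+\Delta^L_{\rho,0}\Delta^L_{m,0}+L^2\big(n^{-1/2}+n^{-2/(K-1)}\big)\Big\},
\]
where $C$ depends only on $c_e$.
\end{theorem}

\begin{remark}
The full average in \eqref{eq:deck} need not be computed. Independently for each recipient, draw one subset $B$, and then one donor with probabilities $\Pi^*_{0j}$. This adds at most $1/(4n)$ to the mean squared error. Theorem~\ref{thm:upper} therefore also holds for a procedure that imputes only observed values.
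\end{remark}

Define the best guarantee that monotone imputation can offer for sieves of dimension at most $K$:
\[
R^{\rm mon}_{n,K}:=\sup_{\cX,\ \dim\cV\le K}\ \ \inf_{\text{monotone learners}}\ \ \sup_{\P\in\cP_{\rm dr}(\cV)}\|\widehat\tau-\tau\|_2 .
\]
Define $R^{\rm hd}_{n,K}$ likewise, with the infimum over hot decks.

\begin{corollary}[Exact rate]\label{cor:rate}
Let $r_{n,K}:=n^{-1/2}+n^{-2/(K-1)}$.
\begin{enumerate}
\item[(i)] For each fixed $K\ge2$, $R^{\rm mon}_{n,K}\asymp r_{n,K}$ as $n\to\infty$. In particular, $R^{\rm mon}_{n,K}=O(n^{-1/2})$ if and only if $K\le5$.
\item[(ii)] There are positive $c,C,n_0$, depending only on $c_e$, such that $c\,r_{n,K}\le R^{\rm hd}_{n,K}\le C\,r_{n,K}$ for all $n\ge n_0$ and $K\ge2$. In particular, $R^{\rm hd}_{n,K_n}\to0$ if and only if $K_n=o(\log n)$.
\end{enumerate}
In both parts the lower bound already holds for the sieve $\mathcal L_{K-1}$.
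\end{corollary}

\subsection{Semiparametric efficiency}

Return to $\cX=[-1,1]^d$. For $s>0$, let $\mathcal H^s(L)$ consist of the restrictions to $\cX$ of functions on $\R^d$ whose derivatives of orders $0,\ldots,\lceil s\rceil-1$ are bounded by $L$, those of the highest order being H\"older continuous with exponent $s-\lceil s\rceil+1$ and constant $L$. Define
\[
\cP_{\rm H}:=\{\P\in\cP:\ m_0,m_1\in\mathcal H^{s_m}(L),\ \ \rho_0,\rho_1\in\mathcal H^{s_\rho}(L)\}.
\]
The law of $X$ is unrestricted.

\begin{theorem}[Saturation and efficiency]\label{thm:holder}
Fix $d\ge1$ and $s_m,s_\rho>0$, put $s:=s_m+s_\rho$, and fix $L$ sufficiently large in terms of $d,s_m,s_\rho$. There are $c,C>0$ for which the following hold.
\begin{enumerate}
\item[(i)] For all large $n$ and all monotone learners,
\[
\sup_{\cP_{\rm H}}\|\widehat\tau-\tau\|_2\ge c\big(n^{-1/2}+n^{-\min(s,2)/d}\big).
\]
\item[(ii)] A hot deck depending only on $n$, $d$ and $c_e$ satisfies the reverse inequality for all large $n$, with $C$ in place of $c$, and with the second term multiplied by $\log n$ if $s=2$.
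\item[(iii)] A sequence of monotone learners with
\begin{equation}\label{eq:eff}
\sup_{\cP_{\rm H}}\sqrt n\,\|\widehat\tau-\tau-\PP_n\psi\|_2\to0
\end{equation}
exists if and only if $d\le3$ and $s>d/2$.
\end{enumerate}
\end{theorem}

For $d\ge3$, the hot deck in (ii) is the symmetric hot deck for $\mathcal L_d$. It has no bandwidth: balancing linear functions with symmetric nonnegative weights forces the donors to be close on average. The threshold $s=d/2$ is the usual one for this functional \citep{robins2009}, and above it unrestricted estimators are efficient in every dimension under regular designs \citep{mukherjee2017}. The further restriction $d\le3$ comes from monotone imputation, and no amount of smoothness removes it.

\section{Discussion}\label{sec:disc}

An imputation method may be asked to fit each arm separately, to be monotone, and to be doubly robust at the root-$n$ rate. Least squares meets the first and third requirements, and nearest-neighbor matching meets the first two. By Corollary~\ref{cor:rate}, all three can be guaranteed only up to sieve dimension five. Any extension of the principle of \citet{han2026} that keeps this guarantee for larger sieves must allow a better observed outcome to lower some imputed value.

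Both restrictions on the learner are used in the lower bounds. Matching on an estimated propensity score and matching without replacement use the covariates of both arms, and are not covered. Logistic regression, trees with outcome-dependent splits and trained networks are generally not monotone, and are not covered either. The bounds concern worst-case bias and mean squared error, and the unfavorable law may change with $n$.

For nonlinear monotone learners our constant deteriorates with $K$. Since $R^{\rm mon}_{n,K}$ is nondecreasing in $K$, no polynomial rate can be guaranteed when $K\to\infty$. We do not know whether the consistency threshold $K=o(\log n)$ extends from hot decks to all monotone learners.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Let $n\ge2$, and let $\epsilon$ be $2^{-n}$ plus the supremum of $|\E\widehat\tau-\tau|$ over the family in question.

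\emph{Step 1: the bias as an integral.} Under $\P_{m,\rho}$ we have $\widehat\mu_0=0$. Given that a particular unit is a control, the number of treated units is Binomial$(n-1,1/2)$. Let $N$ have this law conditioned on being positive, and let $S=(S_1,\ldots,S_N)$ be independent draws from $G$. Let $H_{S,x}(p_1,\ldots,p_N)$ be the mean of $A_N(x;S;y_1,\ldots,y_N)$ over independent $y_i\sim\text{Bernoulli}(p_i)$, where $A$ is the learner of the treated arm. Put
\[
\beta_m(x):=\E H_{S,x}\{m(S_1),\ldots,m(S_N)\}-m(x).
\]
This function does not depend on $\rho$. With $q:=2^{-(n-1)}$,
\[
\E\widehat\tau-\tau=\E[(1-W_1)\{\widehat m_1(X_1)-m(X_1)\}]=\frac{1-q}2\,G(\rho\beta_m)-\frac q2\,G(\rho m).
\]
Hence $|G(\rho\beta_m)|\le4\epsilon$ for each $\P_{m,\rho}$ in the family. For a function $h$ with $|h|\le1$, the function $\rho^h:=1+(h-Gh)/4$ takes values in $[1/2,3/2]$ and has mean one, and $h=4\rho^h+(Gh-4)$. So if the family contains $\P_{m,1}$ and $\P_{m,\rho^h}$, then
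\begin{equation}\label{eq:tests}
|G\beta_m|\le4\epsilon,\qquad |G(h\beta_m)|\le36\epsilon.
\end{equation}
We may take $h=x^{(j)}$ in both families, and also $h=\|x\|^2/d$ in family (ii).

\emph{Step 2: the nearest donor.} Let $r_S(x):=\min_i\|S_i-x\|$. A ball of radius $r$ has volume $\pi^{d/2}r^d/\Gamma(d/2+1)\le(20r^2/d)^{d/2}$, so its $G$-measure is at most $\bar g(5r^2/d)^{d/2}$. A union bound gives, for every $x$,
\begin{equation}\label{eq:nn}
\P\{r_S(x)\le r_*\}\le\frac1{16},\qquad r_*^2:=\frac d5(16\bar gn)^{-2/d}.
\end{equation}

\emph{Step 3: a differential inequality.} Fix a smooth nondecreasing $\Phi:\R\to[0,1]$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and is the identity on $[1/4,3/4]$. For $\theta=(\theta_0,\ldots,\theta_{d+1})$, set
\[
f_\theta(x):=\theta_0+\sum_{j=1}^d\theta_jx^{(j)}+\theta_{d+1}\|x\|^2,\qquad m_\theta:=\Phi\circ f_\theta,
\]
and define an operator acting on functions of $\theta$ by
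\[
D_x:=\|x\|^2\partial_{\theta_0}-2\sum_{j=1}^dx^{(j)}\partial_{\theta_j}+\partial_{\theta_{d+1}}.
\]
Then $D_xf_\theta(x')=\|x'-x\|^2$, and in particular $D_xm_\theta(x)=0$.

The function $H_{S,x}$ is a multilinear polynomial. Since the learner is monotone, its values and its first partial derivatives on $[0,1]^N$ lie in $[0,1]$. Write $F_{S,x}(\theta):=H_{S,x}\{m_\theta(S_1),\ldots,m_\theta(S_N)\}$. By the chain rule,
\[
D_xF_{S,x}=\sum_i(\partial_iH_{S,x})\,\Phi'\{f_\theta(S_i)\}\,\|S_i-x\|^2\ \ge\ r_S(x)^2\,\partial_{\theta_0}F_{S,x}.
\]
These derivatives are bounded, so we may differentiate under the expectation to get
\begin{equation}\label{eq:diff}
D_x\beta_{m_\theta}(x)\ge\E\{r_S(x)^2\,\partial_{\theta_0}F_{S,x}(\theta)\}.
\end{equation}

\emph{Step 4: integration over a box.} Let $\eta:=1/(16d)$ and $\Theta:=[t_-,t_+]\times[-\eta,\eta]^{d+1}$, where $[t_-,t_+]$ is $[-1/8,9/8]$ for family (i) and $[3/8,5/8]$ for family (ii). On $\Theta$ we have $|f_\theta-\theta_0|\le1/8$. In case (ii) this gives $m_\theta=f_\theta\in\mathcal Q_d$, with values in $[1/4,3/4]$. So \eqref{eq:tests} applies to every $m_\theta$, $\theta\in\Theta$, in both cases. We may assume $\epsilon\le1/64$, as otherwise there is nothing to prove for large $n$.

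Let $\theta$ be uniform on $\Theta$, let $X\sim G$, and let $\theta$, $X$ and $S$ be independent. Put $I:=\E\{D_X\beta_{m_\theta}(X)\}$. Let $\Xi\in[0,1]$ be the increase of $F_{S,X}(\theta)$ as $\theta_0$ moves from $t_-$ to $t_+$ with the other coordinates fixed. By \eqref{eq:diff} and \eqref{eq:nn},
\[
I\ge\frac{\E\{r_S(X)^2\,\Xi\}}{t_+-t_-}\ge\frac{r_*^2(\E\Xi-1/16)}{t_+-t_-}.
\]
In case (i), $m_\theta\equiv0$ at $t_-$ and $m_\theta\equiv1$ at $t_+$, so $\Xi=1$. In case (ii), $m_\theta$ increases by $1/4$, so $\E\Xi\ge1/4-8\epsilon\ge1/8$ by \eqref{eq:tests}. In both cases $I\ge r_*^2/4$.

On the other hand, $I$ is the average over $\Theta$ of the divergence
\[
\partial_{\theta_0}G(\|x\|^2\beta_{m_\theta})-2\sum_{j=1}^d\partial_{\theta_j}G(x^{(j)}\beta_{m_\theta})+\partial_{\theta_{d+1}}G\beta_{m_\theta}.
\]
Integrate each term in its own coordinate, and apply \eqref{eq:tests} on the two faces. The last term contributes at most $4\epsilon/\eta$, and the sum at most $72d\epsilon/\eta$. In case (ii) the first term contributes at most $288d\epsilon$. In case (i) it contributes zero, because the learner reproduces constants and so $\beta_{m_\theta}\equiv0$ on both faces. Thus $I\le1504d^2\epsilon$, and $\epsilon\ge r_*^2/(6016d^2)$. The term $2^{-n}$ is negligible for large $n$, which proves the bound for both families.

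\emph{Step 5: hot decks.} For a linear learner, put $Tf(x):=\E\sum_iw_i(x;S)f(S_i)$. Then $T1=1$ and $\beta_m=Tm-m$. Write $v_j(x):=x^{(j)}$. In family (i), \eqref{eq:tests} with $m=v_j^2$ and $m=(1+v_j)/2$ gives
\begin{equation}\label{eq:lin}
|G(Tv_j^2-v_j^2)|\le4\epsilon,\qquad|G\{v_j(Tv_j-v_j)\}|\le72\epsilon.
\end{equation}
If the weights are nonnegative, it follows from \eqref{eq:lin} and \eqref{eq:nn} that
\[
148d\epsilon\ge\sum_{j=1}^dG\{Tv_j^2-v_j^2-2v_j(Tv_j-v_j)\}=\E\sum_iw_i(X;S)\|S_i-X\|^2\ge\frac{15}{16}r_*^2.
\]
For $\bar g=1$ we have $r_*^2/d\ge n^{-2/d}/1280$. Since $n^{-2/d}\ge n^{-2}$, the term $2^{-n}$ is negligible beyond a universal $n_0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:extra}}

\begin{proof}
Step 1 and \eqref{eq:lin} did not use the signs of the weights. Given $S$, each $X^\top S_i$ is centered and sub-Gaussian with variance proxy $d$, so $\E\max_i|X^\top S_i|\le\sqrt{2d\log(2n)}$. Therefore
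\[
72d\epsilon\ge\sum_{j=1}^dG\{v_j(v_j-Tv_j)\}=\frac d3-\E\sum_iw_i(X;S)X^\top S_i\ge\frac d3-\Lambda\sqrt{2d\log(2n)}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:balance}}

\begin{lemma}\label{lem:greedy}
Let $M$ be even, let $(c_{ij})$ be a symmetric real $M\times M$ array, and let $a>0$ and $q>1$. Suppose that, for every $t>0$, any set of two or more indices with $c_{ij}>t$ for all its distinct pairs has at most $(a/t)^q$ elements. Then some $\Pi\in\mathcal D_M$ satisfies
\[
\frac1M\sum_{i,j}\Pi_{ij}c_{ij}\le\frac q{q-1}\,aM^{-1/q}.
\]
\end{lemma}

\begin{proof}
Repeatedly match the cheapest pair of unmatched indices, and let $\Pi$ be the matrix of the resulting perfect matching. The indices matched at a cost above $t$ are those that remain when the cheapest available cost first exceeds $t$. There are at most $(a/t)^q$ of them. Hence the average cost is at most $\int_0^\infty\min\{1,(a/t)^q/M\}\,dt$, which equals the stated bound.
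\end{proof}

We use the following form of Milman's theorem \citep[Chapter~7]{pisier1989}. There is a universal $C_0\ge1$ such that, for every origin-symmetric convex body $\mathcal B\subset\R^r$, there is an origin-symmetric ellipsoid $\mathcal O$ with this property: $\mathcal B$ is covered by at most $C_0^r$ translates of $\mathcal O$, and the polar $\mathcal B^\circ$ is covered by at most $C_0^r$ translates of $\mathcal O^\circ$.

\begin{proof}[Proof of Proposition~\ref{prop:balance}]
Let $\mathcal U$ be the space of vectors $(f(x_0),\ldots,f(x_k))$, $f\in\cV$, whose entries sum to zero. Since $\cV$ contains the constants, $r:=\dim\mathcal U\le K-1$. If $r=0$ then $J\equiv0$, so assume $r\ge1$. Let $\mathcal B$ be the unit ball of $\mathcal U$ in the maximum norm, and let $\xi_i\in\mathcal B^\circ$ be evaluation of the $i$th entry.

If $\max_j|f(x_j)|\le1$, the centered vector of values of $f$ lies in $2\mathcal B$. Centering does not change $f(x_i)-\sum_j\Pi_{ij}f(x_j)$. Using the symmetry of $\Pi$ in the second step, we obtain
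\[
J(\Pi)\le\max_{u_0,\ldots,u_k\in\mathcal B}\frac2M\sum_{i,j}\Pi_{ij}\langle u_i,\xi_i-\xi_j\rangle
=\max_{u_0,\ldots,u_k\in\mathcal B}\frac1M\sum_{i,j}\Pi_{ij}\langle u_i-u_j,\xi_i-\xi_j\rangle.
\]
The last expression is bilinear in $\Pi$ and $(u_0,\ldots,u_k)$, and both range over compact convex sets. By the minimax theorem, it suffices to find a good $\Pi$ for each fixed choice of the $u_i$.

Fix such a choice, and put $c_{ij}:=\langle u_i-u_j,\xi_i-\xi_j\rangle\le4$. Take coordinates on $\mathcal U$ in which Milman's ellipsoid is the Euclidean unit ball, and the dual coordinates on the dual space. The two coverings split the indices into at most $C_0^{2r}$ classes. Within each class, the points $\zeta_i:=u_i+\xi_i$ lie in a ball of radius $2$. Moreover, $4c_{ij}\le\|\zeta_i-\zeta_j\|^2$.

Consider two or more indices with $c_{ij}>t$ for all distinct pairs. Then $t<4$, and the balls of radius $\sqrt t$ around their points $\zeta_i$ are disjoint. Comparing volumes within each class shows that the number of indices is at most
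\[
C_0^{2r}(1+2/\sqrt t)^r\le(16C_0^4/t)^{r/2}.
\]
Lemma~\ref{lem:greedy} applies with $a=16C_0^4$ and $q=\max(K-1,3)/2$. Since $q/(q-1)\le3$, we get $J(\Pi^*)\le48C_0^4M^{-1/q}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:linear}}

The next lemma turns a leave-one-out balance into a linear expansion.

\begin{lemma}\label{lem:bag}
Let $Z_0,\ldots,Z_N$ be independent and identically distributed, with $N\ge2k+1$. Let $\ell=\ell(Z_0;Z_1,\ldots,Z_k)$ be square integrable and symmetric in its last $k$ arguments. Define
\[
\bar\ell:=\frac1{k+1}\sum_{i=0}^k\ell(Z_i;Z_{\{0,\ldots,k\}\setminus i}),\qquad
U:=\binom Nk^{-1}\sum_{\substack{B\subset\{1,\ldots,N\}\\|B|=k}}\E\{\ell(Z_0;Z_B)\mid Z_B\},
\]
and $\ell_1(z):=\E\ell(z;Z_1,\ldots,Z_k)$. Then
\[
\Big\|U+\frac1N\sum_{i=1}^N\ell_1(Z_i)\Big\|_2\le2\|\bar\ell\|_2+\frac{2\sqrt k}N\|\ell\|_2.
\]
\end{lemma}

\begin{proof}
The variable on the left is linear in $\ell$. For the kernel $\bar\ell$ its norm is at most $2\|\bar\ell\|_2$, by Jensen's inequality. Symmetrization is an orthogonal projection, so $\|\ell-\bar\ell\|_2\le\|\ell\|_2$. We may therefore assume $\bar\ell=0$.

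Write the orthogonal decomposition of \citet{hoeffding1948} as
\[
\ell=\sum_{B\subset\{1,\ldots,k\}}\big\{a_{|B|}(Z_B)+b_{|B|+1}(Z_0;Z_B)\big\},
\]
where each kernel has mean zero in each of its arguments. By orthogonality, $\sum_j\binom k{j-1}\|b_j\|_2^2\le\|\ell\|_2^2$. For $B\subset\{0,\ldots,k\}$ of size $j\le k$, the $B$-component of the identity $(k+1)\bar\ell=0$ reads
\[
(k+1-j)\,a_j(Z_B)+\sum_{i\in B}b_j(Z_i;Z_{B\setminus i})=0.
\]
It follows that $a_0=0$, that $ka_1=-b_1=-\ell_1$, and that
\[
\binom kj\|a_j\|_2\le\binom kj\frac j{k+1-j}\|b_j\|_2=\binom k{j-1}\|b_j\|_2.
\]
Now $U=\sum_{j=1}^k\binom kj\binom Nj^{-1}\sum_{|B|=j}a_j(Z_B)$, with $B\subset\{1,\ldots,N\}$. The term $j=1$ equals $-N^{-1}\sum_i\ell_1(Z_i)$. The other terms have total second moment
\[
\sum_{j=2}^k\frac{\binom kj^2}{\binom Nj}\|a_j\|_2^2\le\sum_{j=2}^k\frac{\binom k{j-1}}{\binom Nj}\binom k{j-1}\|b_j\|_2^2.
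\]
For $j\ge2$, since $k/(N-1)\le1/2$,
\[
\frac{\binom k{j-1}}{\binom Nj}=\frac jN\,\frac{\binom k{j-1}}{\binom{N-1}{j-1}}\le\frac jN\Big(\frac k{N-1}\Big)^{j-1}\le\frac{2k}{N(N-1)}\le\frac{4k}{N^2}.
\]
So the second moment is at most $4k\|\ell\|_2^2/N^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Drop the subscript $\omega$, and write $\Pi$ for $\Pi^*$. Let $p:=\P(W=\omega)$, and let $N$ be the size of the arm. The event $N<c_en/2$ has probability at most $\exp(-c_en/8)$, and $\widehat\mu-\PP_ng$ is bounded. This event therefore contributes at most $C/n$ to the norm. Condition on a treatment vector with $N\ge c_en/2$, so that $N\ge3k\ge2k+1$. The two arms are then independent random samples. Label the pairs in arm $\omega$ as $Z_i=(X_i,Y_i)$, $i=1,\ldots,N$, and let $Z_0$ be an independent copy.

Apply Lemma~\ref{lem:bag} to the bounded kernel
\[
\ell(z_0;z_1,\ldots,z_k):=\rho(x_0)\{\phi(x_0;z_1,\ldots,z_k)-y_0\}.
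\]
Here $U=G\{\rho(\widehat m-m)\}$ and $\ell_1(x,y)=\rho(x)\{\bar m(x)-y\}$, where $\bar m(x):=\E\phi(x;Z_1,\ldots,Z_k)$. Identify a function with its vector of values at $X_0,\ldots,X_k$, and write $Y=(Y_0,\ldots,Y_k)^\top$. Equivariance and symmetry of $\Pi$ give
\[
\bar\ell=-\frac1M\rho^\top(I-\Pi)Y=-\cE(\rho,m)-\frac1M\{(I-\Pi)\rho\}^\top(Y-m).
\]
The eigenvalues of $I-\Pi$ lie in $[0,2]$, so $\|(I-\Pi)f\|^2\le2M\cE(f,f)$ for every $f$. Given the covariates, the entries of $Y-m$ are independent and centered, with variance at most $1/4$. Hence
\[
\|\bar\ell\|_2\le\|\cE(\rho,m)\|_2+\gamma/\sqrt M.
\]
By Jensen's inequality and exchangeability,
\[
G(\bar m-m)^2\le M^{-1}\E\|(I-\Pi)m\|^2\le2\gamma^2.
\]

Let $T:=N^{-1}\sum_{i=1}^N\rho(X_i)\{Y_i-m(X_i)\}$. Then
\[
T+\frac1N\sum_{i=1}^N\ell_1(Z_i)=\frac1N\sum_{i=1}^N\rho(X_i)(\bar m-m)(X_i),
\]
which has mean $\E\ell=\E\bar\ell$ and variance at most $C\gamma^2/N$. The lemma now yields
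\begin{equation}\label{eq:UT}
\|U-T\|_2\le C\big\{\|\cE(\rho,m)\|_2+\gamma/\sqrt k+\sqrt k/n\big\}.
\end{equation}

For each $x$, $\widehat m(x)$ is a U-statistic of order $k$ with mean $\bar m(x)$ and a kernel in $[0,1]$. Its variance is at most $k/N$, so $\E G(\widehat m-m)^2\le2\gamma^2+k/N$. The covariate law of the other arm is $dG':=\{p/(1-p)\}\rho\,dG$, whose density is bounded. Thus
\[
F:=\PP_n\big[(1-\delta)\{(\widehat m-m)(X)-G'(\widehat m-m)\}\big]
\quad\text{satisfies}\quad \E F^2\le\frac Cn\Big(\gamma^2+\frac kn\Big).
\]
Finally, $g=\delta Y+(1-\delta)m+\delta\rho(Y-m)$, and therefore
\begin{align*}
\widehat\mu-\PP_ng&=F+\frac{(n-N)p}{n(1-p)}\,U-\frac Nn\,T\\
&=F+\frac{(n-N)p}{n(1-p)}(U-T)+\frac{p-N/n}{1-p}\,T.
\end{align*}
The conditional second moment of $T$ is at most $C/n$, and $\E(p-N/n)^2\le1/n$. After averaging over treatment vectors, the last term contributes at most $C/n$. The bound on $F$ and \eqref{eq:UT} complete the proof. Only equivariance and $\Pi\in\mathcal D_M$ were used.
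\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Fix an arm, and take $\tilde\rho,\tilde m\in\cV$ bounded by $L$ almost surely. Put $u:=\rho-\tilde\rho$ and $v:=m-\tilde m$. Then
\[
\cE(\rho,m)=\cE(u,v)+\cE(\tilde\rho,m)+\cE(\tilde m,u).
\]
By \eqref{eq:form},
\begin{equation}\label{eq:EJ}
|\cE(f,g)|\le J(\Pi^*)\max_i|f(x_i)|\max_i|g(x_i)|\qquad\text{for }f\in\cV\text{ and any }g.
\end{equation}
By Proposition~\ref{prop:balance} and $k\ge c_en/18$, the last two terms of the decomposition are at most $CL^2n^{-2/\max(K-1,3)}\le CL^2r_{n,K}$ in absolute value. For the first term, $I-\Pi^*$ has spectral norm at most $2$, so
\[
\E\,\cE(u,v)^2\le4\,\E\Big\{\frac1M\sum_iu(X_i)^2\cdot\frac1M\sum_jv(X_j)^2\Big\}\le4\,Gu^2\,Gv^2+\frac{CL^4}M.
\]
Also $Gu^2\le\E\{\delta u^2(X)\}/c_e$, and likewise for $v$. Taking infima gives
\[
\|\cE_\omega(\rho_\omega,m_\omega)\|_2\le C\big(\Delta^L_{\rho,\omega}\Delta^L_{m,\omega}+L^2r_{n,K}\big).
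\]
Now apply Proposition~\ref{prop:linear} to both arms, using $\gamma_\omega\le C$ and $\|\PP_n\psi\|_2\le Cn^{-1/2}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rate}}

\begin{proof}
On $\cP_{\rm dr}(\cV)$, both products in Theorem~\ref{thm:upper} vanish for $L=1/c_e$. Hence $R^{\rm mon}_{n,K}\le R^{\rm hd}_{n,K}\le Cr_{n,K}$. Theorem~\ref{thm:lower}(i), with $d=K-1$ and uniform $G$, gives the lower bounds of order $n^{-2/(K-1)}$, with a universal constant for hot decks.

For the other term, take $\rho=1$ and the two constant regressions $1/2$ and $1/2+1/(4\sqrt n)$. The Kullback--Leibler divergence of the second sample law from the first is at most $1/4$, and the two values of $\tau$ differ by $1/(4\sqrt n)$. Le Cam's two-point bound gives risk at least $cn^{-1/2}$ for every estimator.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:holder}}

\begin{proof}
Constants may now depend on $d,s_m,s_\rho,L$ and $c_e$.

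\emph{Step 1: lower bounds.} We show that, for large $n$ and all monotone learners,
\begin{equation}\label{eq:Hbias}
\sup_{\cP_{\rm H}}|\E\widehat\tau-\tau|\ge c\,n^{-\min(s,2)/d}.
\end{equation}
Let $G$ be uniform. The proof of Theorem~\ref{thm:lower}(ii) uses only quadratics $m$ with bounded coefficients and finitely many polynomials $\rho\ge1/2$. For large $L$, all these laws lie in $\cP_{\rm H}$. This gives the bound $cn^{-2/d}$.

Next, fix a smooth $\chi$ supported in the interior of $\cX$, with $|\chi|\le1$, $G\chi=0$ and $\kappa:=G\chi^2>0$. Put $\nu:=\lceil(2n/\kappa)^{1/d}\rceil$. Split $\cX$ into $\nu^d$ equal cubes, and let $\chi_j$ be $\chi$ rescaled to the $j$th cube, with the same height. For a vector of signs $\sigma$, set
\[
\chi_\sigma:=\sum_j\sigma_j\chi_j,\qquad m^\sigma:=\tfrac12+a\chi_\sigma,\qquad\rho^\sigma:=1+b\chi_\sigma,
\]
where $a:=\nu^{-s_m}/4$ and $b:=\nu^{-s_\rho}/4$. The required H\"older norms of $m^\sigma$, $\rho^\sigma$ and $1/\rho^\sigma$ are bounded uniformly in $\nu$ and $\sigma$. So $\P_{m^\sigma,\rho^\sigma}$ and $\P_{m^\sigma,1}$ lie in $\cP_{\rm H}$ for large $L$.

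The function $F_\sigma(x):=\E\{\widehat m_1(x)\mid W_1=0\}$ is the same under these two laws, and their biases differ by $(b/2)\,G\{\chi_\sigma(F_\sigma-m^\sigma)\}$. Flipping one sign changes the law of the treated sample by at most $2an\nu^{-d}$ in total variation. Since $0\le\widehat m_1\le1$, uniformly random signs satisfy $|\E_\sigma\{\sigma_jF_\sigma(x)\}|\le an\nu^{-d}\le a\kappa/2$. Hence $\E_\sigma G(\chi_\sigma F_\sigma)\le a\kappa/2$, whereas $G(\chi_\sigma m^\sigma)=a\kappa$. One of these laws therefore has absolute bias at least $ab\kappa/8\ge cn^{-s/d}$.

This proves \eqref{eq:Hbias}. With the two-point bound in the proof of Corollary~\ref{cor:rate}, it gives (i). Also, \eqref{eq:eff} implies that the bias is uniformly $o(n^{-1/2})$. By \eqref{eq:Hbias}, this requires $\min(s,2)>d/2$, which is the necessity in (iii).

\emph{Step 2: the form $\cE$ for $d\ge3$.} Use the symmetric hot deck for $\mathcal L_d$, and put $h:=M^{-1/d}$. Proposition~\ref{prop:balance} gives $J(\Pi^*)\le Ch^2$. The coordinate functions $v_l(x)=x^{(l)}$ belong to the sieve, so the definition of $J$, \eqref{eq:form} and \eqref{eq:EJ} give
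\[
\frac1M\sum_i\Big\|x_i-\sum_j\Pi^*_{ij}x_j\Big\|\le Ch^2,\qquad
\frac1{2M}\sum_{i,j}\Pi^*_{ij}\|x_i-x_j\|^2=\sum_{l=1}^d\cE(v_l,v_l)\le Ch^2.
\]
A Taylor expansion of $f$ at each $x_i$ yields $|\cE(f,g)|\le Ch^2\|f\|_{C^2}\|g\|_\infty$. We also have $|\cE(f,g)|\le2\|f\|_\infty\|g\|_\infty$.

Let $f\in\mathcal H^{s_1}(L)$ and $g\in\mathcal H^{s_2}(L)$. The Littlewood--Paley decomposition \citep{triebel1983} gives $f=\sum_{l\ge0}f_l$ with $\|f_l\|_\infty\le C2^{-ls_1}$ and $\|f_l\|_{C^2}\le C2^{l(2-s_1)}$, and similarly for $g$. Since $\cE$ is symmetric, we may put the derivatives on the factor with the smaller index:
\[
|\cE(f_l,g_{l'})|\le C2^{-ls_1-l's_2}\min\{1,4^{\min(l,l')}h^2\}.
\]
Summing first over the larger index, we get
\begin{equation}\label{eq:high}
|\cE(f,g)|\le C\sum_{l\ge0}2^{-l(s_1+s_2)}\min(1,4^lh^2)\le CM^{-\min(s_1+s_2,2)/d},
\end{equation}
with an extra factor $\log M$ in the last bound if $s_1+s_2=2$.

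\emph{Step 3: the form $\cE$ for $d\le2$.} Here let $\Pi^*$ be the least-norm minimizer over $\mathcal D_M$ of $M^{-1}\sum_{i,j}\Pi_{ij}\|x_i-x_j\|^{3d/4}$. A volume comparison shows that Lemma~\ref{lem:greedy} applies to these costs with $q=4/3$, so the minimum is at most $CM^{-3/4}$. Put $t:=\min\{\min(s_1,1)+\min(s_2,1),\,3d/4\}$. By \eqref{eq:form} and Jensen's inequality,
\begin{equation}\label{eq:low}
|\cE(f,g)|\le\frac CM\sum_{i,j}\Pi^*_{ij}\|x_i-x_j\|^t\le CM^{-t/d}.
\end{equation}
As $d\le2$, we have $t=s_1+s_2$ if $s_1+s_2\le d/2$, and $t>d/2$ otherwise.

\emph{Step 4: upper bounds.} Take $k$ as in Theorem~\ref{thm:upper}. Proposition~\ref{prop:linear}, with \eqref{eq:high} or \eqref{eq:low} applied to $(\rho_\omega,m_\omega)$, gives (ii).

Now suppose $d\le3$ and $s>d/2$. Apply the same two bounds to the pairs $(\rho_\omega,m_\omega)$, $(m_\omega,m_\omega)$ and $(\rho_\omega,\rho_\omega)$. For some $\eta>0$, uniformly over $\cP_{\rm H}$,
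\[
|\cE_\omega(\rho_\omega,m_\omega)|\le Ck^{-1/2-\eta},\qquad\gamma_\omega\le Ck^{-\eta}.
\]
Take $k$ odd with $k\sim n/\log n$. All three terms in Proposition~\ref{prop:linear} are then $o(n^{-1/2})$, which proves \eqref{eq:eff}.
\end{proof}

\end{document}
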